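# A primal-dual interior-point algorithm for sparse symmetric optimization with a logarithmic number of full Nesterov–Todd steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Takács and Darvay solve a symmetric optimization problem of rank $r$ in $14\sqrt r\log(9\langle x^0,s^0\rangle/(8\epsilon))$ full Nesterov–Todd steps, starting near the central path. We construct search directions for which $\log_2(256r\langle x^0,s^0\rangle/\epsilon)$ full steps suffice from the same start. Each direction requires one factorization and an inner loop, and both exploit sparsity. Let the algebra have dimension $n$, let its simple components have rank at most $\kappa$, and let them be given in an order of width at most $\tau$, where $\tau\ge\kappa$. In real arithmetic with exact spectral decompositions, an iteration costs $\tilde O(n\tau^{\omega-1}+\kappa n\tau)$ expected operations, where $\omega$ is an exponent of matrix multiplication. A deterministic version costs $\tilde O(n\tau^{3/2})$ more. For linear and second-order cone problems with a given tree decomposition of bag size $t$, the expected cost per digit of accuracy is $\tilde O(nt^{\omega-1})$, matching the bound for a single Newton system. The best earlier bound known to us for such linear problems is $\tilde O(nt^{(\omega+1)/2})$, and it is randomized.

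**KEYWORDS** Symmetric optimization; interior-point methods; treewidth; polynomial complexity

## 1. Introduction

Since the work of Karmarkar [1] on linear optimization (LO), interior-point methods (IPMs) have become a standard tool for solving convex problems to high accuracy. Nesterov and Todd [2] developed primal-dual IPMs for self-scaled cones. Faybusovich [3] and Schmieta and Alizadeh [4] treated these cones through Euclidean Jordan algebras. The resulting class of symmetric optimization (SO) problems contains LO, second-order cone optimization (SOCO) and semidefinite optimization (SDO).

Darvay [5] obtained search directions by transforming the centring equation, and Wang and Bai [6] carried this technique over to SO. With a different transformation, Takács and Darvay [7, Theorem 6.7] proved that

$$14\sqrt r\,\log\frac{9\langle x^0,s^0\rangle}{8\epsilon}$$

full Nesterov–Todd (NT) steps bring the duality gap below $\epsilon$, where $r$ is the rank of the algebra. Other analyses of full-step methods, such as [8], have the same factor $\sqrt r$. For problems with $m$ constraints, it was replaced by $\tilde O(\sqrt m)$ by Lee and Sidford [9] for LO and by Song and Zhang [10] for SDO.

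Another line of research lowers the total cost of the iterations. For dense problems we refer to [11,12] for LO and to [13,14] for SDO. The closest method to ours is that of Jiang, Kyng and Zöcklein [15]. It solves LO problems with $n$ variables in logarithmically many long steps. Each step computes one dense projection and then runs a randomized coordinate method in $\tilde O(n^2)$ expected time.

For sparse problems, one Newton system can cost far less than $n^2$. If the constraint graph has a given tree decomposition with bags of size $t$, it costs $\tilde O(nt^{\omega-1})$. Dong, Lee and Ye [16] showed that LO can then be solved in time nearly linear in $n$. Gu and Song [17] improved the dependence on $t$ and also treated SDO; see [18] for a simpler approach. These algorithms are randomized, and for $\omega<3$ their bounds exceed the cost of one Newton system by a power of $t$.

We give a full NT-step method for SO whose iteration bound has no factor $\sqrt r$ and which accepts any strictly feasible starting point. Its search direction is computed by an inner loop, so we also bound the arithmetic cost of an iteration (Theorem 6.8). For LO and SOCO, the expected cost matches that of one sparse Newton system up to logarithmic factors. For LO, the costs per digit of accuracy compare as follows, with logarithmic factors omitted.

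| Method | Cost | Type |
|---|---|---|
| Takács and Darvay [7], with sparse factorization | $n^{3/2}t^{\omega-1}$ | deterministic |
| Dong, Lee and Ye [16] | $nt^2$ | randomized |
| Gu and Song [17] | $nt^{(\omega+1)/2}$ | randomized |
| This paper | $nt^{\max\{\omega-1,\,3/2\}}$ | deterministic |
| This paper | $nt^{\omega-1}$ | randomized |

Both new exponents are smaller than $(\omega+1)/2$ whenever $2<\omega<3$. As $\omega$ approaches the value $9/4$ announced in [19], the exponent $13/8$ is replaced by $3/2$ and $5/4$, respectively. We know of no earlier deterministic method that is nearly linear in $n$ for LO of bounded treewidth. We claim no improvement over the specialized bounds for dense SDO [10,13,14], for very tall dense LO [20], or for graphs whose separators shrink recursively [18].

Several ingredients come from earlier work:

- Keeping one projection throughout a long step, and visiting large coordinates more often, is the strategy of [15].
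- The exponential parametrization of the centring equation was used by Permenter [21].
- The hyperbolic cosine potential and the averaging of iterates are familiar from [11] and from multiplicative weights methods [22].
- Updating on dyadic time intervals and locating large changes with a tree of sketches are techniques of robust IPMs [16,23].
- Our factorization is a form of nested dissection [24].

The main new step is a lazy recentring procedure whose updates have total dimension only $\tilde O(\kappa n)$, together with its implementation on a sparse factorization.

Sections 2 and 3 contain the algebraic background, the problem and the cost model. We define the search directions in Section 4 and the algorithm in Section 5. Section 6 gives the analysis, and Section 7 concludes.

## 2. Euclidean Jordan algebras and symmetric cones

We use the standard theory from [25]. Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $K$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$. The notations $x\succeq s$ and $x\succ s$ mean $x-s\in K$ and $x-s\in\operatorname{int}K$.

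Every $x\in V$ has a spectral decomposition $x=\sum_i\lambda_i(x)c_i$ in a Jordan frame. For a real function $\varphi$ we put $\varphi(x)=\sum_i\varphi(\lambda_i(x))c_i$. We write $\|x\|_\infty=\max_i|\lambda_i(x)|$. Then $\|x\|_\infty\le\|x\|$, and $\|x\|\le\operatorname{tr}x$ if $x\succeq0$.

The quadratic representation is $P(u)x=2u\circ(u\circ x)-u^2\circ x$. For $u\succ0$ it is a self-adjoint automorphism of $K$. It satisfies $P(u)^{1/2}=P(u^{1/2})$ and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$ for $x\succ0$. For $x,s\succ0$ there is a unique NT scaling point $w\succ0$ with $x=P(w)s$, namely $w=P(x)^{1/2}(P(x)^{1/2}s)^{-1/2}$ [3].

The algebra is an orthogonal sum $V=V_1\oplus\dots\oplus V_M$ of simple ideals, which we call *components*. All the operations above act componentwise. Let $V_j$ have dimension $n_j$, rank $r_j$ and identity $e_j$, and let $x_j$ be the part of $x$ in $V_j$. We define

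$$\kappa=\max_j r_j,\qquad \nu_j=\sqrt{n_j/r_j},\qquad \nu=\sum_j\nu_je_j .$$

Thus

$$\nu_j\ge1,\qquad n_j\le\kappa\nu_j^2,\qquad \operatorname{tr}\nu^2=n. \tag{1}$$

In $\nu x$, $\nu^2x$ and $x/\nu$, the part $x_j$ is multiplied by $\nu_j$, $\nu_j^2$ and $1/\nu_j$, respectively.

We shall apply two standard inequalities within each component.

**Lemma 2.1:** *Let the eigenvalues of $x$ and $s$ lie in an interval $I$.*

*(i) If $\varphi$ is $\Lambda$-Lipschitz on $I$, then $\|\varphi(x)-\varphi(s)\|\le\Lambda\|x-s\|$.*

*(ii) If $\varphi$ is convex and differentiable on $I$, then $\operatorname{tr}\varphi(x)-\operatorname{tr}\varphi(s)\le\langle\varphi'(x),x-s\rangle$.*

***Proof:*** Take spectral decompositions $x=\sum_i\alpha_ic_i$ and $s=\sum_k\beta_kc_k'$. The numbers $\theta_{ik}=\langle c_i,c_k'\rangle$ are nonnegative, and their row and column sums equal one. Hence

$$\|\varphi(x)-\varphi(s)\|^2=\sum_{i,k}\theta_{ik}(\varphi(\alpha_i)-\varphi(\beta_k))^2\le\Lambda^2\sum_{i,k}\theta_{ik}(\alpha_i-\beta_k)^2=\Lambda^2\|x-s\|^2 .$$

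For (ii), multiply $\varphi(\alpha_i)-\varphi(\beta_k)\le\varphi'(\alpha_i)(\alpha_i-\beta_k)$ by $\theta_{ik}$ and sum. □

## 3. The SO problem

We study the primal-dual pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\succeq0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\succeq0\},$$

where the $m$ rows of $A$ are linearly independent elements of $V$. As in [7], a strictly feasible triple $(x^0,y^0,s^0)$ is given. We do not require it to be near the central path. Its quality enters only through the logarithm of

$$\chi=\frac{\langle x^0,s^0\rangle}{\lambda_0},\qquad\text{where }\lambda_0=\lambda_{\min}\big(P(x^0)^{1/2}s^0\big).$$

**Definition 1:** The *span* of a row of $A$ is the smallest interval in $\{1,\dots,M\}$ containing every $j$ for which the row has a nonzero part in $V_j$. The problem has *width at most $\tau$* if each index $j$ lies in at most $\tau$ spans.

Throughout, $\tau$ is such a bound for the given order of the components, and $\kappa\le\tau\le n$. The choice $\tau=\max\{m,\kappa\}$ is always possible. Corollary 6.10 relates width to treewidth.

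We count operations on real numbers, including comparisons, square roots, exponentials and logarithms. Vectors are stored in orthonormal bases of the components, and only the nonzero parts of the rows are stored. A Jordan product or an exact spectral decomposition in $V_j$ is charged $O(n_jr_j)$ operations. This is the usual convention for NT methods: linear cost for a second-order cone and cubic cost for a matrix block.

We fix any $\omega\in[2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. In our bounds, $\tilde O$ hides a fixed power of $\log(2n)$.

The iterates will stay in a wide neighbourhood of the weighted central path $x\circ s=\mu\nu^2$. To describe it, for $\mu>0$ let

$$\mathcal C(\mu)=\{(x,s):\ x\succ0,\ s\succeq\mu\nu^2x^{-1}\}.$$

**Lemma 3.1:** *(i) If $(x,s)\in\mathcal C(\mu)$, $u\succ0$ and $\alpha,\beta>0$, then $(\alpha P(u)x,\ \beta P(u)^{-1}s)\in\mathcal C(\alpha\beta\mu)$.*

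*(ii) The set $\mathcal C(\mu)$ is convex and is closed under adding elements of $K\times K$.*

***Proof:*** Part (i) follows from the properties of $P(u)$ in Section 2. For (ii), let $(x^i,s^i)\in\mathcal C(\mu)$, let $\alpha_i$ be convex weights, and suppose that $x\succeq\sum_i\alpha_ix^i$ and $s\succeq\sum_i\alpha_is^i$. By (i) we may assume $x=e$. Since $u^{-1}\succeq2e-u$ for all $u\succ0$,

$$s\succeq\mu\nu^2\sum_i\alpha_i(2e-x^i)\succeq\mu\nu^2 .$$

Thus $(x,s)\in\mathcal C(\mu)$. □

## 4. New search directions using an exponential transformation

Let $x,s\succ0$ have scaling point $w$, and let $\mu>0$. Put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \bar A=\frac{AP(w)^{1/2}}{\sqrt\mu}.$$

We use the same scaled system as [7],

$$\bar Ad_x=0,\qquad \bar A^\top\Delta y+d_s=0,\qquad d_x+d_s=p_v, \tag{2}$$

and take the full step

$$x_+=\sqrt\mu\,P(w)^{1/2}(v+d_x),\quad y_+=y+\Delta y,\quad s_+=\sqrt\mu\,P(w)^{-1/2}(v+d_s). \tag{3}$$

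This step preserves $Ax$ and $A^\top y+s$. If $\Pi$ is the orthogonal projection onto the row space of $\bar A$, then $d_x=(I-\Pi)p_v$ and $d_s=\Pi p_v$. It remains to choose $p_v$.

For any $z\in V$, the elements $\xi=\nu\exp(z/\nu)$ and $\zeta=\nu\exp(-z/\nu)$ satisfy the scaled centring equation $\xi\circ\zeta=\nu^2$. Their violation of the linear constraints is measured by

$$g=(I-\Pi)(\zeta-v)-\Pi(\xi-v). \tag{4}$$

The two terms in (4) are orthogonal, and $\langle\xi,\zeta\rangle=n$. Writing $\xi-\zeta=(\xi-v)-(\zeta-v)$, we obtain

$$\langle\xi-\zeta,g\rangle=\langle\xi-v,\zeta-v\rangle-\|g\|^2=n+\|v\|^2-\langle v,\xi+\zeta\rangle-\|g\|^2. \tag{5}$$

Moreover, $\xi-\zeta=2\nu\sinh(z/\nu)$ is the gradient of

$$\Phi(z)=2\sum_j\nu_j^2\operatorname{tr}\cosh(z_j/\nu_j),\qquad \Phi(z)\ge\Phi(0)=2n .$$

Identity (5) suggests moving $z$ along $g$. The potential then grows slowly, so the eigenvalues of $z/\nu$ remain of logarithmic size and the average of $g$ becomes small. To save work, we evaluate $\xi$ and $\zeta$ at a copy $\hat z$ of $z$ whose components are updated only occasionally.

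Let $T=12\ln(16n)$, let $N=2^L$ be the least power of two with $N\ge36nT^2$, and put

$$\eta=\frac TN\le\frac1{36nT},\qquad \delta=\frac1{4L}.$$

Let $H$ be an integer parameter with $1\le H\le N$. A *window* is an interval $[k-2^\ell,k]$ with integers $0<k<N$ and $\ell\ge0$ such that $2^\ell$ divides $k$ and $2^\ell\le H$.

To *refresh* component $j$ at time $k$ means to set

$$\hat z_j=z_j^k,\qquad \rho_j=2\operatorname{tr}\cosh(\hat z_j/\nu_j),\qquad \pi_j=\min\Big\{H,\Big\lfloor\frac1{6\eta\rho_j}\Big\rfloor\Big\}.$$

We call $\pi_j$ the *period*. We start with $z^0=0$ and refresh every component at time $0$. At a time $0<k<N$, component $j$ is refreshed exactly when at least one of the following holds:

- **(R1)** $\pi_j$ steps have passed since its last refresh.
- **(R2)** $\|z_j^k-z_j^{k-2^\ell}\|>\delta\nu_j$ for some window $[k-2^\ell,k]$.

Let $\hat z^k,\rho_j^k,\pi_j^k$ be the values after the refreshes at time $k$. For $k=0,\dots,N-1$, set

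$$\xi^k=\nu\exp(\hat z^k/\nu),\qquad \zeta^k=\nu\exp(-\hat z^k/\nu),\qquad z^{k+1}=z^k+\eta g^k, \tag{6}$$

where $g^k$ is given by (4) for the pair $(\xi^k,\zeta^k)$. Denote the averages over these $N$ steps by $\bar\xi,\bar\zeta,\bar g$. Our right-hand side is

$$p_v=\tfrac34\,(\bar\xi+\bar\zeta-2v). \tag{7}$$

## 5. New primal–dual interior-point algorithm

The algorithm is shown in Figure 1. It first adds a vector $a$ to the objective, which places the starting point near the weighted path of the perturbed problem. The first loop halves this perturbation until it can be removed. The second loop halves $\mu$. An *iteration* is one pass through either loop.

> **Primal-dual algorithm for SO**
>
> *Input: a strictly feasible triple $(x^0,y^0,s^0)$ and an accuracy $0<\epsilon\le\langle x^0,s^0\rangle$.*
>
> **begin**
> &emsp;$\mu:=\langle x^0,s^0\rangle/n$; $\ a:=\mu\nu^2(x^0)^{-1}$; $\ \gamma:=1$;
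> &emsp;$(x,y,s):=(x^0,\ y^0,\ s^0+a)$;
> &emsp;**while** $\gamma>1/(16\chi)$ **do begin**
> &emsp;&emsp;$y:=(y+y^0)/2$; $\ s:=(s+s^0)/2$; $\ \gamma:=\gamma/2$;
> &emsp;&emsp;take the full step (2)–(3) with $p_v$ from (7);
> &emsp;**end**
> &emsp;$s:=s-\gamma a$;
> &emsp;**while** $\langle x,s\rangle\ge\epsilon$ **do begin**
> &emsp;&emsp;$\mu:=\mu/2$;
> &emsp;&emsp;take the full step (2)–(3) with $p_v$ from (7);
> &emsp;**end**
> **end.**

**Figure 1.** The algorithm with the new search directions.

## 6. Analysis of the algorithm

We shall show that every full step starts from a pair satisfying

$$(x,s)\in\mathcal C(\mu/4),\qquad \langle x,s\rangle\le4n\mu. \tag{8}$$

By Lemma 3.1(i), condition (8) gives $(v,v)\in\mathcal C(1/4)$. Hence it implies

$$v\succeq\nu/2,\qquad \|v\|^2\le4n. \tag{9}$$

The first lemma shows that the term $-\|g\|^2$ in (5) absorbs the error caused by using $\hat z$ in place of $z$.

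**Lemma 6.1:** *Assume (8). Then all periods are positive, and for every integer $0\le t\le N$,*

$$\Phi(z^t)+\eta\sum_{k<t}\Big(\tfrac12\|g^k\|^2+\langle v,\xi^k+\zeta^k\rangle\Big)\le2n+\eta t\,(n+\|v\|^2). \tag{10}$$

*In particular, $\Phi(z^t)\le6nT$.*

***Proof:*** The last assertion follows from (10), because the summands are nonnegative and $2n+5nT\le6nT$. We prove (10) by induction. Equality holds for $t=0$. Let $t\ge1$, and assume (10) for all smaller values.

A refresh at a time $k<t$ gives $\rho_j\le\Phi(z^k)\le6nT\le1/(6\eta)$. All periods chosen before time $t$ are therefore positive.

Fix $k<t$ and a component $j$, and let $k'\le k$ be the time of its latest refresh. Then $k-k'<H$. The interval $[k',k]$ splits into at most $2L$ dyadic intervals, at most two of each length. Each is a window ending at a time when $j$ was not refreshed. By (R2),

$$\|z_j^k-\hat z_j^k\|\le2L\delta\nu_j=\nu_j/2. \tag{11}$$

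Put $u=\hat z_j^k/\nu_j$. Lemma 2.1(ii) and (11) give

$$\operatorname{tr}\cosh u-\operatorname{tr}\cosh(z_j^k/\nu_j)\le\tfrac12\|\sinh u\|\le\tfrac12\operatorname{tr}\cosh u .$$

Hence $\Phi(\hat z^k)\le2\Phi(z^k)\le12nT$. Since $g^k=(I-\Pi)\zeta^k-\Pi\xi^k+(2\Pi-I)v$,

$$\|g^k\|\le\operatorname{tr}(\xi^k+\zeta^k)+\|v\|\le\Phi(\hat z^k)+2\sqrt n\le13nT .$$

Thus $\eta\|g^k\|\le1/2$, and (11) yields $\|z_j^{k+1}-\hat z_j^k\|\le\nu_j$.

On the interval $|\lambda|\le\|\hat z_j^k\|_\infty+\nu_j$, the derivative of $2\nu_j\sinh(\lambda/\nu_j)$ is at most $2\cosh(\|u\|_\infty+1)\le3\rho_j^k$. Applying part (ii) and then part (i) of Lemma 2.1 in each component, we get

$$\begin{aligned}\Phi(z^{k+1})-\Phi(z^k)&\le\eta\,\big\langle2\nu\sinh(z^{k+1}/\nu),\,g^k\big\rangle\\ &\le\eta\langle\xi^k-\zeta^k,g^k\rangle+\eta\sum_j3\rho_j^k\,\|z_j^{k+1}-\hat z_j^k\|\,\|g_j^k\|.\end{aligned} \tag{12}$$

For fixed $j$, split $\{0,\dots,t-1\}$ into runs, starting a new run at each refresh of $j$. On a run $Q$, the values $\rho_j$ and $\pi_j$ are constant and $|Q|\le\pi_j$. For $k\in Q$ we have $\|z_j^{k+1}-\hat z_j^k\|\le\eta\sum_{i\in Q}\|g_j^i\|$. The Cauchy–Schwarz inequality gives

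$$\sum_{k\in Q}3\rho_j\|z_j^{k+1}-\hat z_j^k\|\,\|g_j^k\|\le3\eta\rho_j\pi_j\sum_{k\in Q}\|g_j^k\|^2\le\frac12\sum_{k\in Q}\|g_j^k\|^2 .$$

Now sum (12) over $k<t$, apply this estimate to every run, and substitute (5). The result is (10). □

Next we show that the full step improves both inequalities in (8).

**Lemma 6.2:** *If (8) holds, then the step defined by (2), (3) and (7) satisfies*

$$(x_+,s_+)\in\mathcal C(\mu/2),\qquad\langle x_+,s_+\rangle\le2n\mu. \tag{13}$$

***Proof:*** By Lemma 6.1 and the inequality $72\ln(16n)\le256n$,

$$\exp\|z^N/\nu\|_\infty\le\Phi(z^N)\le6nT\le(16n)^2=\exp(T/6).$$

Since $\bar g=z^N/T$, this gives $-\nu/6\preceq\bar g\preceq\nu/6$. By (9), $v\pm3\bar g\succeq0$.

Averaging (4) shows that $\Pi(\bar\xi-v+\bar g)=0$ and $(I-\Pi)(\bar\zeta-v-\bar g)=0$. The solution of (2) is therefore $d_x=\frac34(\bar\xi-v+\bar g)$ and $d_s=\frac34(\bar\zeta-v-\bar g)$. Consequently,

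$$v+d_x=\tfrac34\bar\xi+\tfrac14(v+3\bar g),\qquad v+d_s=\tfrac34\bar\zeta+\tfrac14(v-3\bar g).$$

Each pair $(\xi^k,\zeta^k)$ belongs to $\mathcal C(1)$. Lemma 3.1 now gives $(v+d_x,v+d_s)\in\mathcal C(9/16)$, and hence $(x_+,s_+)\in\mathcal C(\mu/2)$.

From (10) with $t=N$ and $\Phi(z^N)\ge2n$, we obtain $\langle v,\bar\xi+\bar\zeta\rangle\le n+\|v\|^2$. As $d_x$ and $d_s$ are orthogonal,

$$\frac{\langle x_+,s_+\rangle}\mu=\|v\|^2+\langle v,p_v\rangle\le\tfrac34n+\tfrac14\|v\|^2\le2n .$$

This proves (13). □

The iteration bound uses only (13) and the preservation of the linear equations.

**Lemma 6.3:** *Condition (8) holds before every full step in Figure 1. The algorithm returns a strictly feasible triple with $\langle x,s\rangle<\epsilon$ after at most $\log_2(128\chi\langle x^0,s^0\rangle/\epsilon)$ iterations.*

***Proof:*** In the first loop, $n\mu=\langle x^0,s^0\rangle=\langle x^0,a\rangle$. We claim that whenever its condition is tested,

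$$Ax=b,\qquad A^\top y+s=c+\gamma a,\qquad (x,s)\in\mathcal C(\mu/2),\qquad\langle x,s\rangle\le2n\mu. \tag{14}$$

This holds initially. Under (14), the vectors $x-x^0$ and $s-s^0-\gamma a$ are orthogonal, so

$$\langle x,s^0\rangle\le\langle x,s^0+\gamma a\rangle+\langle x^0,s\rangle=\langle x,s\rangle+\langle x^0,s^0+\gamma a\rangle\le4n\mu. \tag{15}$$

The pair $(x,(s+s^0)/2)$ thus lies in $\mathcal C(\mu/4)$ and has inner product at most $3n\mu$. The averaging also halves the perturbation of the dual equation. Hence (8) holds, and Lemma 6.2 restores (14).

The first loop ends after $\lceil\log_2(16\chi)\rceil\le\log_2(32\chi)$ iterations. By the definition of $\lambda_0$, we have $(x^0)^{-1}\preceq s^0/\lambda_0$. The element $P(x)^{1/2}s^0\in K$ has trace $\langle x,s^0\rangle$, so (15) gives $s^0\preceq4n\mu\,x^{-1}$. Therefore

$$a=\mu\nu^2(x^0)^{-1}\preceq4\chi\mu\nu^2x^{-1}\preceq8\chi s .$$

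At the end of the loop this implies $\gamma a\preceq s/2$. After $\gamma a$ is subtracted, the triple is strictly feasible for the original problem and satisfies

$$(x,s)\in\mathcal C(\mu/4),\qquad \langle x,s\rangle\le2n\mu. \tag{16}$$

If (16) holds, then (8) holds after $\mu$ is halved, and Lemma 6.2 restores (16). After $k$ iterations of the second loop, the gap is at most $2^{1-k}\langle x^0,s^0\rangle$. This loop therefore has at most $\log_2(4\langle x^0,s^0\rangle/\epsilon)$ iterations. Adding the two bounds completes the proof. □

We turn to the cost of an iteration. Let $W$ be the sum of $n_j$ over all refreshes made during one computation of $p_v$. Let $E$ be the sum of $\|z^k-z^{k-2^\ell}\|^2$ over all windows.

**Lemma 6.4:** *If (8) holds, then*

$$E\le20nT^2\,\frac HN,\qquad W\le n+n\frac NH+120\kappa nT+\frac{\kappa E}{\delta^2}.$$

***Proof:*** By (9), $\Phi(\hat z^k)=\langle\nu,\xi^k+\zeta^k\rangle\le2\langle v,\xi^k+\zeta^k\rangle$. Thus (10) implies

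$$\eta\sum_{k<N}\|g^k\|^2\le10nT,\qquad \eta\sum_{k<N}\Phi(\hat z^k)\le10nT .$$

Windows of the same length $2^\ell$ have no step in common. By the Cauchy–Schwarz inequality, their contribution to $E$ is at most $\eta^22^\ell\sum_k\|g^k\|^2\le10nT\eta2^\ell$. The possible lengths sum to at most $2H$, which proves the first bound.

The initial refreshes contribute $n$ to $W$. If (R2) causes a refresh, then (1) gives $n_j\le\kappa\|z_j^k-z_j^{k-2^\ell}\|^2/\delta^2$. These refreshes contribute at most $\kappa E/\delta^2$.

For a refresh caused by (R1), distribute $n_j$ equally over the preceding $\pi_j$ steps. Since $\lfloor\alpha\rfloor\ge\alpha/2$ for $\alpha\ge1$, we have $1/\pi_j^k\le1/H+12\eta\rho_j^k$. The total contribution is at most

$$\sum_{k<N}\sum_j\frac{n_j}{\pi_j^k}\le n\frac NH+12\kappa\eta\sum_{k<N}\Phi(\hat z^k)\le n\frac NH+120\kappa nT .$$

This proves the second bound. □

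To benefit from this estimate, we must carry out (6) without forming the vectors $z^k$ and $g^k$. Build a balanced binary tree whose root is $\{1,\dots,M\}$ by repeatedly halving intervals until single indices remain. For a node $J$, let $V_J=\bigoplus_{j\in J}V_j$ and $n_J=\dim V_J$, and let $u_J$ be the part of $u$ in $V_J$. The tree has $O(\log(2n))$ levels, so $\sum_Jn_J=\tilde O(n)$.

**Lemma 6.5:** *Given $\bar A$, one can compute matrices $B_J$, each with at most $\tau$ rows and with all its rows in $V_J$, whose rows together form an orthonormal basis of the row space of $\bar A$. This costs $\tilde O(n\tau^{\omega-1})$ operations. Afterwards, (2) can be solved for any $p_v$ in $\tilde O(n\tau)$ operations.*

***Proof:*** The scaling acts componentwise, so $A$ and $\bar A$ have the same spans. Assign each row to the smallest node containing its span. Let $\bar A_J$ consist of the $m_J$ rows assigned to $J$.

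If $J$ is not a leaf, all their spans contain the last index of its left child. If $J$ is a leaf, they contain its only index. Hence $m_J\le\tau$. Linear independence also gives $m_J\le n_J$.

Process the nodes from the leaves to the root. At node $J$, compute

$$F_{JJ'}=\bar A_JB_{J'}^\top\quad(J'\subsetneq J),\qquad C_J=\bar A_J-\sum_{J'\subsetneq J}F_{JJ'}B_{J'} .$$

Then compute a Cholesky factorization $C_JC_J^\top=F_{JJ}F_{JJ}^\top$ and set $B_J=F_{JJ}^{-1}C_J$. Rows belonging to disjoint nodes are already orthogonal, so this is block Gram–Schmidt orthogonalization of the rows of $\bar A$. In particular, $C_J$ has full row rank, and the rows of $B_J$ lie in $V_J$.

The products associated with a pair $J'\subseteq J$ have dimensions at most $\tau$, $\min\{\tau,n_{J'}\}$ and $n_{J'}$. Splitting them into square products bounds their cost by $O(n_{J'}\tau^{\omega-1})$. Recursive factorization and inversion [26] cost $\tilde O(m_J^\omega)$, and $m_J^\omega\le n_J\tau^{\omega-1}$. Each node has logarithmically many ancestors, so the total is $\tilde O(n\tau^{\omega-1})$.

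In the processing order, $\bar A=FB$ with $F$ triangular. Both factors have $\tilde O(n\tau)$ nonzero entries. System (2) is solved by $d_s=B^\top Bp_v$, $d_x=p_v-d_s$ and $F^\top\Delta y=-Bp_v$. □

The factorization lets us update and inspect vectors of the form $f-\Pi h$ locally.

**Lemma 6.6:** *After $\tilde O(n\tau^{\omega-1})$ operations of preprocessing, one can maintain $u=f-\Pi h$, where $f,h\in V$, with the following costs.*

*(i) Changing $f_j$ and $h_j$, or computing $u_j$, costs $\tilde O(n_j\tau)$.*

*(ii) Computing $\|u_J\|^2$ for a node $J$ costs $\tilde O(\tau^2)$.*

*(iii) If a matrix $S$ with $O(\log(2n))$ rows is fixed during preprocessing, computing $Su_J$ costs $\tilde O(\tau)$.*

*At the root, (ii) and (iii) cost $\tilde O(1)$. The same bounds hold when $f$ and $h$ are affine functions of a scalar variable whose value is supplied with each query.*

***Proof:*** Put $\beta_J=B_Jh$. Stack the matrices $B_{J'}$ of the proper ancestors of $J$, restrict their rows to $V_J$, and call the result $D_J$. It has $\tilde O(\tau)$ rows. Let $\beta^J$ be the corresponding stack of the vectors $\beta_{J'}$. Then

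$$u_J=q_J-D_J^\top\beta^J,\qquad\text{where }q_J:=f_J-\sum_{J'\subseteq J}B_{J'}^\top\beta_{J'}. \tag{17}$$

For $J'\subseteq J$, the rows of $B_{J'}$ lie in $V_J$ and are orthogonal to the rows of the proper ancestors of $J$. Thus $D_JB_{J'}^\top=0$, and

$$\|u_J\|^2=\|q_J\|^2-2\langle D_Jf_J,\beta^J\rangle+\|D_J^\top\beta^J\|^2. \tag{18}$$

At node $J$, store $\beta_J$, $B_Jf$, $D_Jf_J$, $\|q_J\|^2$ and $Sq_J$. Precompute $SB_J^\top$ and $SD_J^\top$. If $n_J>\tau$, also precompute $D_JD_J^\top$. These products cost $\tilde O(n_J\tau^{\omega-1})$ per node.

The stored quantities depend only on $f_J$ and $h_J$. A change in component $j$ therefore affects only the nodes containing $j$. At each such node, the first three quantities are corrected in $\tilde O(n_j\tau)$ operations. If $J$ has children $J_1,J_2$, the other two are recomputed from

$$\|q_J\|^2=\|q_{J_1}\|^2+\|q_{J_2}\|^2+\|\beta_J\|^2-2\langle B_Jf,\beta_J\rangle,$$

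$$Sq_J=Sq_{J_1}+Sq_{J_2}-(SB_J^\top)\beta_J .$$

At a leaf they are computed directly. Together with (17) for $J=\{j\}$, this proves (i). The initial $f$ and $h$ are loaded by $M$ such updates.

For (ii), use (18). Evaluate its last term directly if $n_J\le\tau$, and through $D_JD_J^\top$ otherwise. For (iii), multiply (17) by $S$. The root has no proper ancestors, so both answers are already stored there.

If $f$ and $h$ are affine in a variable, all stored quantities are polynomials of degree at most two. Maintaining their coefficients changes the costs by a constant factor. □

We can now implement the full step.

**Lemma 6.7:** *Assume (8). A step of the form (2)–(3) satisfying (13) can be computed with one NT scaling and one factorization of $\bar A$. The cost is $\tilde O(n\tau^{\omega-1}+\kappa n\tau+n\tau^{3/2})$ deterministically, or $\tilde O(n\tau^{\omega-1}+\kappa n\tau)$ in expectation with randomization.*

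***Proof:*** Each component meets at most $\tau$ rows, so $w$, $v$ and $\bar A$ are computed in $O(\kappa n\tau)$ operations. We then apply Lemma 6.5. It remains to compute $p_v$.

*Representing the iterates.* Keep one copy of the structure of Lemma 6.6 for each $\ell=0,\dots,L$. If the current dyadic interval of length $2^\ell$ starts at $k_0$, then (4) and (6) give $z^{k_0+t}-z^{k_0}=f(t)-\Pi h(t)$, where

$$f(t)=\eta\sum_{i=k_0}^{k_0+t-1}(\zeta^i-v),\qquad h(t)=\eta\sum_{i=k_0}^{k_0+t-1}(\xi^i+\zeta^i-2v).$$

Between refreshes of $j$, the parts $f_j(t)$ and $h_j(t)$ are affine in $t$. We store their current affine expressions. A refresh requires one update in each copy.

When a new dyadic interval begins, the constant terms in its copy must be reset to zero. They can be nonzero only for components refreshed during the preceding interval. This adds at most one update per refresh and copy.

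The copy with $\ell=L$ supplies $z_j^k$ at each refresh, and its final $f,h$ give $\bar\xi,\bar\zeta$. The spectral computations of a refresh cost $O(n_jr_j)\le O(n_j\tau)$. Rule (R1) is handled by a priority queue. All this work costs $\tilde O(W\tau+N)$.

*Applying (R2).* At the end of a window, let $u=z^k-z^{k-2^\ell}$. Suppose that we can query numbers $\sigma_J$ satisfying

$$\tfrac12\|u_J\|^2\le\sigma_J\le\tfrac32\|u_J\|^2. \tag{19}$$

Start at the root, and visit the children of a visited node whenever $\sigma_J>\delta^2/2$. At a visited leaf $j$ with $\sigma_{\{j\}}>\delta^2\nu_j^2/2$, compute $u_j$ and test (R2) exactly. Since $\nu_j\ge1$, every component satisfying (R2) for this window is found.

A node whose children are visited has $\|u_J\|^2>\delta^2/3$. Each level of the tree contains at most $3\|u\|^2/\delta^2$ such nodes. By (1), the components tested exactly have total dimension at most $3\kappa\|u\|^2/\delta^2$.

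There are at most $2N=\tilde O(n)$ windows, and each root query will cost $\tilde O(1)$. If any other query costs $\tilde O(Z)$, the total cost of the step is

$$\tilde O\big(n\tau^{\omega-1}+\kappa n\tau+W\tau+\kappa E\tau+EZ\big). \tag{20}$$

*Deterministic version.* Use $\sigma_J=\|u_J\|^2$, so that $Z=\tau^2$, and choose $H=\lceil N/\sqrt\tau\rceil$. Lemma 6.4 gives $E=\tilde O(n/\sqrt\tau)$ and $W=\tilde O(n\sqrt\tau+\kappa n)$. Substitution in (20) proves the first bound.

*Randomized version.* Choose $H=N$, so that $E=\tilde O(n)$ and $W=\tilde O(\kappa n)$. Let $S$ have $d=\lceil24\ln(16NM)\rceil$ rows and independent entries equal to $\pm1/\sqrt d$ with equal probabilities. Use $\sigma_J=\|Su_J\|^2$, so that $Z=\tau$. By the theorem of Achlioptas [27], for each fixed vector $u_J$, inequality (19) fails with probability at most $2\exp(-d/24)$.

The sequence defined in Section 4 does not depend on $S$. It determines at most $4NM$ vectors $u_J$, one for each window and node. With probability at least $1/2$, all of them satisfy (19). On this event, induction on $k$ shows that the implementation makes exactly the prescribed refreshes. It then finishes within the bound (20), and Lemma 6.2 gives (13).

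Abort an attempt if it exceeds this operation bound or produces a zero period. Otherwise, solve (2) and check (13) directly, at cost $\tilde O(n\tau)$. If the attempt is aborted or the check fails, repeat it with a new $S$ and the same factorization. Every accepted step satisfies (13), and the expected number of attempts is at most two. □

Lemmas 6.3 and 6.7 together prove our main result.

**Theorem 6.8:** *Consider an SO problem of dimension $n$ and width at most $\tau$, whose simple components have rank at most $\kappa\le\tau$. Let $(x^0,y^0,s^0)$ be strictly feasible, and let $0<\epsilon\le\langle x^0,s^0\rangle$. The algorithm in Figure 1 returns a strictly feasible triple with $\langle x,s\rangle<\epsilon$ after at most*

$$\log_2\frac{128\,\chi\,\langle x^0,s^0\rangle}{\epsilon}$$

*iterations, each using one NT scaling and one factorization. In the model of Section 3, an iteration can be implemented in*

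*(i) $\tilde O(n\tau^{\omega-1}+\kappa n\tau)$ expected operations, with an output that is always correct; or*

*(ii) $\tilde O(n\tau^{\omega-1}+\kappa n\tau+n\tau^{3/2})$ operations deterministically.*

With classical matrix multiplication, both bounds are $\tilde O(n\tau^2)$ for every symmetric cone. The first corollary gives the direct comparison with Theorem 6.7 and Corollary 6.8 of [7].

**Corollary 6.9:** *Suppose that $\lambda_{\min}(x^0\circ s^0)>\langle x^0,s^0\rangle/(2r)$, as is assumed in [7]. Then at most*

$$\log_2\frac{256\,r\,\langle x^0,s^0\rangle}{\epsilon}$$

*iterations are needed. For $x^0=s^0=e$, at most $\log_2(128r^2/\epsilon)$ are needed.*

***Proof:*** For $x,s\succ0$ we have $\lambda_{\min}(P(x)^{1/2}s)\ge\lambda_{\min}(x\circ s)$ [28, Theorem 4]. Hence $\chi<2r$. If $x^0=s^0=e$, then $\chi=\langle x^0,s^0\rangle=r$. □

For the second corollary, the *constraint graph* has the rows of $A$ as vertices. Two rows are adjacent if both have a nonzero part in the same component. For LO this is the graph used in [16].

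**Corollary 6.10:** *Suppose that $\kappa=O(1)$, as holds for LO and for SOCO with cones of arbitrary dimensions. Given a tree decomposition of the constraint graph with $O(m)$ bags of size at most $t$, each iteration costs $\tilde O(nt^{\omega-1})$ expected operations, or $\tilde O(nt^{\omega-1}+nt^{3/2})$ operations deterministically.*

***Proof:*** We use the standard centroid construction. The rows meeting $V_j$ form a clique, so they lie in a common bag. Attach $j$ to such a bag. Choose a centroid bag, list the indices attached to it, and append the recursively constructed lists of the remaining subtrees. This takes $\tilde O(nt)$ operations and has recursion depth $O(\log(2m))$.

For a given row, consider the first chosen centroid whose bag contains it. The bags containing the row form a connected subtree that avoids all earlier centroids. Its span therefore lies within the list constructed in that recursive call.

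Each call accounts for at most $t$ rows, and each index belongs to the lists of $O(\log(2m))$ calls. The resulting order has width $O(t\log(2m))$, and Theorem 6.8 applies. □

**Remark 6.11:** If no starting point is available, a standard penalty construction supplies one and preserves sparsity. Suppose that an optimal solution $x^*$ satisfies $\operatorname{tr}x_j^*\le R$ for all $j$, where $R\ge1$ is known. For $0<\epsilon\le1$, put $\Gamma=1+2MR\|c\|/\epsilon$ and minimize $\langle c,x\rangle+\Gamma\sum_i(u_i+u_i')$ subject to

$$Ax+u-u'=b,\qquad\operatorname{tr}x_j+\alpha_j=R,\qquad x\succeq0,\qquad u,u',\alpha\ge0 .$$

Place each new scalar variable immediately after a component that its row meets. The width increases by at most one.

A strictly feasible primal point is given by $x_j=Re_j/(2r_j)$ and $\alpha_j=R/2$, with $u-u'=b-Ax$ and $\min\{u_i,u_i'\}=1$. A strictly feasible dual point has multipliers $0$ on the old rows and $-(1+\|c\|)$ on the new ones. If $U\ge2$ bounds the absolute values of the data, Theorem 6.8 gives $O(\log(nRU/\epsilon))$ iterations.

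The output satisfies $\langle c,x\rangle+\Gamma\|Ax-b\|_1\le\langle c,x^*\rangle+\epsilon$. Since $|\langle c,x-x^*\rangle|\le2MR\|c\|$, we obtain both $\langle c,x\rangle\le\langle c,x^*\rangle+\epsilon$ and $\|Ax-b\|_1\le\epsilon$.

## 7. Conclusion

A new right-hand side for the scaled Newton system removes the factor $\sqrt r$ from the iteration bound of [7]. The resulting algorithm starts from any strictly feasible point, at the price of a term logarithmic in $\chi$. When $\kappa=O(\tau^{\omega-2})$, and in particular for LO and SOCO, the expected cost of an iteration matches the bound for one sparse factorization up to logarithmic factors.

Our analysis concerns exact real arithmetic, and we make no claim about bit complexity or practical speed. We leave open whether the term $\kappa n\tau$ can be removed for large semidefinite blocks, and whether the term $n\tau^{3/2}$ can be removed without randomization.
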